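\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\sc #1. }}{\hfill$\Box$\par\medskip}

\newcommand{\TT}{{\mathbb T}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\SW}{{\rm SW}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\cyc}{{\rm cyc}}
\newcommand{\fix}{{\rm fix}}
\newcommand{\tG}{\widetilde G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Geometry and Compression of Small-World Structures:\\
A Sharp Threshold at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a ring of $n$ vertices with about $bn$ random chords, whose
probabilities decay like the distance to the power $-a$. Compared with $a=0$,
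the decay lowers the entropy of the labelled graph by $\kappa(a)bn+o(n)$.
For fixed $a$ and $b\gg\log n$, the work of Kontoyiannis, Lim,
Papakonstantinopoulou and Szpankowski shows that the unlabelled graph, or
structure, has asymptotically the same saving. We study how far this extends,
assuming that $b=n^{o(1)}$ is bounded away from zero and that $a$ is bounded
away from one. Let $\lambda(a)$ be the first Fourier coefficient of the chord
distribution. For every $\eps>0$ and $b\geq b_0(\eps)$, we prove a lower
bound on the structural entropy which shows that the saving is only $o(n)$
when $2b\lambda(a)^2\leq1-\eps$, and we show that it is at least linear in $n$
when $2b\lambda(a)^2\geq1+\eps$. The full saving is also present when
$b\leq1/4$. Thus, for each small fixed $a>0$, it disappears and then reappears
as the degree grows. If the ring is removed, and $a<1/2$ and $b$ are fixed,
the relative entropy from the Erd\H{o}s-R\'enyi structure is $o(n)$ exactly
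when $2b\lambda(a)^2\leq1$.
\end{abstract}

\section{Introduction}

This paper asks when the geometry behind a random graph helps to compress it
after its labels have been erased. In a labelled small-world graph the labels
record positions on a circle, short edges are more likely than long ones, and
a code profits by giving them shorter descriptions. The {\em structure} of the
graph, its isomorphism class, records no positions. An encoder may still
assign positions to the vertices, but it must then pay for that choice, and
it is not clear that anything is gained.

More formally, we work with the model $\SW(a,b)$ of Kontoyiannis, Lim,
Papakonstantinopoulou and Szpankowski~\cite{klps}. The graph $G_n$ consists of
a ring on $n$ vertices and about $bn$ independent chords, a chord of length
$k$ having probability proportional to $k^{-a}$. Let $S_n$ be its structure,
and let $G_n^0$ and $S_n^0$ be the corresponding objects in the {\em flat}
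model $\SW(0,b)$. The parameters may depend on $n$. Throughout, $a$ is
bounded away from one and $b=n^{o(1)}$ is bounded away from zero.

\medskip\noindent
{\bf The geometric saving.}
For labelled graphs, the geometry shortens the optimal description by
$$H(G_n^0)-H(G_n)=\kappa(a)bn+o(n),\qquad
\kappa(a)=\frac{a}{1-a}+\log(1-a).$$
For structures, the corresponding saving is
$$\Delta_n=H(S_n^0)-H(S_n).$$
For fixed $a$ and $b\gg\log n$, it is shown in~\cite[Corollary~4.3]{klps}
that $H(S_n)=H(G_n)+o(bn)$. The argument also covers the flat model, so in
that range $\Delta_n\sim\kappa(a)bn$. It is natural to ask whether the same
holds at bounded degree, or uniformly in $a$.

\medskip\noindent
{\bf Contributions.}
The answer is governed by
$$\lambda(a)=(1-a)\int_0^1u^{-a}\cos(\pi u)\,du.$$
Our main result is Theorem~\ref{thm:main}. If $b\geq b_0(\eps)$ and
$2b\lambda(a)^2\leq1-\eps$, then $|\Delta_n|\leq n^{19/20+o(1)}$. So no code
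for structures, whatever its complexity, gains a linear amount from the
geometry. If $b\geq b_0(\eps)$ and $2b\lambda(a)^2\geq1+\eps$, then $\Delta_n$
is at least linear in $n$. And if $b\leq1/4$, the full saving is retained.
Hence, for small fixed $a$, there is a window of degrees in which the saving
vanishes, with a linear saving both at smaller and at larger degrees.

Corollary~\ref{cor:range} gives the range of the conclusion of~\cite{klps}
when $b\to\infty$ and $a^2b\to\beta\in(0,\infty]$. The fraction of the saving
retained by the structure tends to one if and only if $\beta=\infty$, and it
tends to zero if and only if $\beta\leq\beta_*\approx1.439$.
Corollary~\ref{cor:cond} evaluates $H(G_n|S_n)$ inside the window. Finally,
Theorem~\ref{thm:noring} treats the model without its ring. There, for every
fixed $a\in(0,1/2)$, the equation $2b\lambda(a)^2=1$ gives the exact threshold
for linear relative entropy, with no assumption that the degree is large.

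The lower bound has two ingredients. The Fourier coefficients of the chord
distribution satisfy $\lambda_k\leq\lambda_1k^{a-1}$, and for $a<1/2$ this
lets the Lebedev-Milin inequality control a second moment with no loss in the
constant. The ring is a separate obstacle, since it determines all the
positions. We hide it among a small fraction of the chords, and show by
counting that two of the resulting candidate rings assign nearly independent
positions to the vertices.

\medskip\noindent
{\bf Prior work.}
Structural entropy has been studied for Erd\H{o}s-R\'enyi (ER)
graphs~\cite{cs}, block models~\cite{han}, and one-dimensional geometric
graphs~\cite{bc,paton}. The results closest to ours are those
of~\cite{klps}.

The condition $2b\lambda(a)^2>1$ is of Kesten-Stigum type~\cite{ks}. In sparse
block models, this condition gives the information-theoretic threshold for two
symmetric communities~\cite{mns}, but need not do so for five or
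more~\cite{bmnn}. Our reduction of a second moment to an inequality between
entropy and a quadratic form follows~\cite{bmnn}. Sufficient conditions for
recovering positions in sparse geometric graphs are given in~\cite{emp}.
Inference for other ring models is treated in~\cite{clr,mwz,pr}, and
detection thresholds in high dimension in~\cite{mwx}. We are not aware of an
earlier exact threshold for the power-law model at bounded degree.

The value $b=1/4$ corresponds to the recovery threshold for a Hamiltonian
cycle planted in an ER graph~\cite{gsxy}; we use only its first-moment half.
The Lebedev-Milin inequality has been used to locate mean-field phase
transitions on the circle~\cite{mr}. Our converse combines the robust form of
the Kesten-Stigum estimator (see~\cite{jm}) with the device of holding out
edges (see~\cite{hs}).

\medskip\noindent
{\bf Paper organization.}
Section~\ref{s:prelim} defines the model and records some entropy estimates.
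Section~\ref{s:overlap} develops the two ingredients above. The main results
are in Section~\ref{s:entropy}, and the more technical proofs are collected in
the Appendix.

\section{Preliminaries: The Model and Its Entropy}
\label{s:prelim}

\subsection{Rings, chords, and structures}

Logarithms are natural, and $D(\cdot\|\cdot)$ denotes relative entropy, between
laws or between the laws of random variables. We often use its variational
bound, $E_P(\Theta)\leq D(P\|Q)+\log E_Q(e^\Theta)$. We write
$\phi(z)=z\log z-z+1$ and $[n]=\{1,\ldots,n\}$.

Let $\TT={\mathbb R}/\ZZ$, and let $\|t\|$ be the distance from $t$ to the
nearest integer. Put
$$W(t)=(1-a)(2\|t\|)^{-a},\qquad p=\frac{2b}{n}.$$
Then $W$ is a probability density on $\TT$, with $W\geq1-a$ and
$\int W\log W=\kappa(a)$. We set $w=W-1$, with the convention $w(0)=0$.

The graph $G_n\sim\SW(a,b)$ has vertex set $\ZZ_n$ and contains all the ring
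edges $\{i,i+1\}$. Every other pair $\{i,j\}$ is present, as a chord,
independently with probability $pW((i-j)/n)$. Our standing assumptions are
\begin{equation}
0\leq a=a_n\leq\bar a<1,\qquad b=b_n=n^{o(1)},\qquad \inf_nb_n>0,
\label{eq:A}
\end{equation}
with $\bar a$ fixed. They include constant $a$ and $b$. Implied constants may
depend on $\bar a$, on $\inf b_n$, and on parameters declared to be fixed.

Each chord has probability $O(bn^{a-1})$. Since $W$ is monotone on $(0,1/2]$,
discretizing it at mesh $1/n$ produces an $L^1$ error of $O(n^{a-1})$; for
$W\log W$ the error is $O(n^{a-1}\log n)$. We use this to pass between sums
and integrals. In particular, there are $bn+O(bn^a)$ chords on average, and
the mean degree is at most $2b+3$ for large $n$.

\begin{lemma}
\label{lem:fourier}
The Fourier coefficients $\lambda_k$ of $W$ satisfy $\lambda_1=\lambda(a)$ and
$$0\leq\lambda_k\leq\lambda(a)|k|^{a-1},\qquad k\neq0.$$
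The function $\lambda(a)$ is increasing and at most $a$. As $a\to0$,
$\lambda(a)\sim a\,{\rm Si}(\pi)/\pi$, where
${\rm Si}(\pi)=\int_0^\pi t^{-1}\sin t\,dt$.
\end{lemma}

\begin{pf}
For $k\geq1$, rescaling and integrating by parts give
$$\lambda_{\pm k}=(1-a)\int_0^1u^{-a}\cos(\pi ku)\,du
=\frac{a(1-a)}{\pi}\,k^{a-1}\int_0^k\frac{\sin\pi t}{t^{1+a}}\,dt.$$
The contributions of successive unit intervals to the last integral alternate
in sign and decrease in size. So the integral lies between zero and its value
at $k=1$. The same formula gives the asymptotics and, as
$\sin\pi t\leq\pi t$, the bound $\lambda(a)\leq a$. Monotonicity follows from
$\lambda(a)=\int_0^1\cos(\pi v^{1/(1-a)})\,dv$.
\end{pf}

From now on we write $\lambda=\lambda(a)$ and $\kappa=\kappa(a)$. Since
$\kappa'(a)=a/(1-a)^2$, we have $\kappa\geq a^2/2$, and $\kappa\sim a^2/2$ as
$a\to0$.

\subsection{Entropy and relabelling}

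A Bernoulli variable with mean $z$ has entropy $z\log(e/z)+O(z^2)$. Summing
over the chords,
\begin{equation}
H(G_n)=bn\Big[\log\frac{e}{p}-\kappa\Big]+o(n),
\qquad
H(G_n^0)-H(G_n)=\kappa bn+o(n).
\label{eq:HG}
\end{equation}
This is the computation of~\cite[Theorem~4.2]{klps}. [The constant $C_a$
printed there should read $\kappa+\log2-1$; it contains an extra term
$a^2\log2/(1-a)$.]

Let $\tG_n$ be a uniformly random relabelling of $G_n$, with vertex set $[n]$.
Given $S_n$, it is uniform on an isomorphism class of size $n!/|\Aut(G_n)|$.
Hence
$$D_n:=D(S_n\|S_n^0)=D(\tG_n\|\tG_n^0).$$
Up to a bounded term, $D_n$ is the redundancy incurred when $S_n$ is
compressed with the Shannon code of the flat model.

Let $R$ be the law of the ER graph with edge probability $p$. Then
\begin{equation}
H(S_n)=-E\log R(G_n)-D(\tG_n\|R)-\log n!+E\log|\Aut(G_n)|.
\label{eq:HS}
\end{equation}
The first term depends only on the mean number of edges, so it differs by
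$o(n)$ from its flat counterpart. The next lemma is proved in the Appendix.
The first bound in part~(iii) is essentially~\cite[Theorem~4.4]{klps}.

\begin{lemma}
\label{lem:basic}
{\rm (i)} If $P^0$ is the law of $\tG_n^0$, then
$$D(\tG_n^0\|R)\leq\chi_n:=\log\sum_G\frac{P^0(G)^2}{R(G)}
\leq\frac nb+O(\log n).$$
{\rm (ii)} $E\log|\Aut(G_n)|\leq(n/b)\log(2b+3)+o(n)$.

\noindent
{\rm (iii)} $H(G_n|S_n)\leq n\log(2b+3)+\log n$ for large $n$. If $b\leq1/4$,
then $H(G_n^0|S_n^0)=O(\log n)$.
\end{lemma}

Apply~(\ref{eq:HS}) to both models, and note that
$H(G_n^0)=-E\log R(G_n^0)+n\log p$. With $e(b)=(1+\log(2b+3))/b$, the lemma
gives
\begin{align}
\big|\Delta_n-D(\tG_n\|R)\big|&\leq e(b)n+o(n),
\label{eq:DeltaR}\\
\big|H(G_n^0|S_n^0)-n\log(2b/e)\big|&\leq e(b)n+o(n).
\label{eq:flat}
\end{align}

\section{Overlaps of two labellings}
\label{s:overlap}

\subsection{An entropy inequality on the circle}

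The first Lebedev-Milin inequality~\cite[Chapter~5]{duren} states that a real
trigonometric polynomial $u$ of mean zero satisfies
$\log\int_\TT e^u\leq\sum_{k\geq1}k|\hat u(k)|^2$. Let $h$ be a probability
density on $\TT$. Use the variational bound with $\hat u(k)=\hat h(k)/|k|$ for
$0<|k|\leq K$, and let $K\to\infty$. This gives the dual form
\begin{equation}
\sum_{k\geq1}\frac{|\hat h(k)|^2}{k}\leq\int h\log h.
\label{eq:LM}
\end{equation}

We need a version in two variables in which the logarithm is capped. Call a
bounded density $f$ on $\TT^2$ {\em doubly stochastic} if both its marginals
are uniform. For such an $f$ and a cap $B\in[8,\infty]$, put
$$g=\min\{f,B\},\qquad J(f)=\int f\log g,\qquad\Gamma(f)=\int fg,$$
and
$$\Phi(f)=\int_{\TT^4}w(s-s')w(t-t')f(s,t)f(s',t')
=\sum_{k,l\neq0}\lambda_k\lambda_l|\hat f(k,l)|^2.$$
By Lemma~\ref{lem:fourier} and the Cauchy-Schwarz inequality,
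$0\leq\Phi(f)\leq\int w^2$. Below, $\zeta$ is the Riemann zeta function.

\begin{proposition}[Capped entropy inequality]
\label{prop:cap}
If $a<1/2$ and $f$ is doubly stochastic, then
$$\Phi(f)\leq2\lambda^2\Big(1+\frac{\zeta(2-2a)}{\log B-1}\Big)J(f),$$
where the bracket equals one if $B=\infty$. If $B<\infty$, then also
$0\leq J(f)\leq\log\Gamma(f)\leq2BJ(f)$.
\end{proposition}

\begin{pf}
We take $B<\infty$; the other case follows by letting $B\to\infty$. First let
$f$ be a density in one variable, and put $A=\int\phi(g)$ and
$\delta=\int(f-g)\in[0,1]$. Since $g=B$ wherever $f\neq g$,
\begin{equation}
\int f\log g=A+\delta(\log B-1).
\label{eq:J}
\end{equation}
The function $h=g+\delta$ is a density. By convexity of $\phi$ and Jensen's
inequality,
$$\int h\log h=\int\phi(h)\leq A+\delta\int\log h\leq A,$$
where the term involving $\delta$ is absent if $\delta=0$. Also
$|\hat f(k)|\leq|\hat h(k)|+\delta$ for $k\neq0$. As $k^{2a-2}\leq1/k$,
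Minkowski's inequality,~(\ref{eq:LM}), Cauchy-Schwarz and~(\ref{eq:J}) give
$$\sum_{k\geq1}k^{2a-2}|\hat f(k)|^2
\leq\Big(\sqrt A+\delta\sqrt{\zeta(2-2a)}\Big)^2
\leq\Big(1+\frac{\zeta(2-2a)}{\log B-1}\Big)\int f\log g.$$
Now let $f$ be doubly stochastic. Apply this to $f(s,\cdot)$, integrate over
$s$, and use Parseval's identity:
$$\sum_{k,l\neq0}|l|^{2a-2}|\hat f(k,l)|^2
\leq2\Big(1+\frac{\zeta(2-2a)}{\log B-1}\Big)J(f).$$
The same holds with $|k|$ in place of $|l|$. The first claim follows, since
$\lambda_k\lambda_l\leq\frac12\lambda^2(|k|^{2a-2}+|l|^{2a-2})$ by
Lemma~\ref{lem:fourier}.

Identity~(\ref{eq:J}) holds in two variables as well, so
$J\geq A+\delta\geq0$, and $J\leq\log\Gamma$ by Jensen's inequality. Finally,
$(z-1)^2\leq2B\phi(z)$ on $[0,B]$, so
$\Gamma-1=\int(g-1)^2+\delta(B-2)\leq2BJ$.
\end{pf}

A {\em labelling} is a bijection $x:[n]\to\ZZ_n$. For a pair $e=\{u,v\}$, write
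$w_e^x=w((x(u)-x(v))/n)$. Divide $\ZZ_n$ into $q=\lceil n^{2/5}\rceil$
intervals, called {\em blocks}, whose sizes differ by at most one. Identifying
$i$ with $[i/n,(i+1)/n)$, we regard block $j$ as an interval $I_j\subset\TT$
of length $\pi_j\leq2/q$.

The {\em overlap} of two labellings $x,y$ is the matrix $N$ whose entry
$N_{jk}$ counts the vertices $v$ with $x(v)$ in block $j$ and $y(v)$ in block
$k$. There are at most $(n+1)^{q^2}$ overlaps. The function $f_N$ that equals
$N_{jk}/(n\pi_j\pi_k)$ on $I_j\times I_k$ is doubly stochastic. The following
estimate is proved in the Appendix.

\begin{lemma}
\label{lem:disc}
Fix $\alpha<1/2$. Uniformly over $a\leq\alpha$ and labellings $x,y$ with
overlap $N$,
$$\sum_ew_e^xw_e^y=\frac{n^2}{2}\big[\Phi(f_N)+O(q^{\alpha-1/2})\big].$$
\end{lemma}

\subsection{Counting pairs of rings}

The directed ring of a labelling $x$ is the cyclic permutation
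$M_x(v)=x^{-1}(x(v)+1)$. Write $\cyc(\sigma)$ for the number of cycles of a
permutation $\sigma$, including its $\fix(\sigma)$ fixed points. The next
result says that two rings rarely give correlated positions unless
$M_x^{-1}M_y$ has many cycles.

\begin{proposition}[Pairs of rings]
\label{prop:count}
Fix $B\in[8,\infty)$. For every permutation $\sigma$ and overlap $N$, the
number of pairs $(x,y)$ with overlap $N$ and $M_x^{-1}M_y=\sigma$ is at most
$$n!\;\Gamma(f_N)^{\cyc(\sigma)}\exp\{-nJ(f_N)+O(q^2\log n)\}.$$
\end{proposition}

\begin{pf}
Write $f=f_N$, and let $f_{jk},g_{jk}$ be the values of $f,g$ on
$I_j\times I_k$. For a pair $(x,y)$ being counted, let $\xi(v)$ and $\eta(v)$
be the blocks of $x(v)$ and $y(v)$. Let $T$ be the set of $v$ for which
$x(\sigma v)$ or $y(v)$ is the last element of its block, so $|T|\leq2q$.
Since $M_yv=M_x\sigma v$,
\begin{equation}
\big(\xi(M_yv),\eta(M_yv)\big)=\big(\xi(\sigma v),\eta(v)\big),
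\qquad v\notin T.
\label{eq:step}
\end{equation}
Fix $T$, for which there are at most $(n+1)^{2q}$ choices. Give arbitrary maps
$\xi,\eta:[n]\to[q]$ the weight
$$\Pi(\xi,\eta)=\prod_v\pi_{\xi(v)}\pi_{\eta(v)}f_{\xi(v)\eta(v)}
\prod_{v\notin T}g_{\xi(\sigma v)\eta(v)}.$$

We claim that the total weight is at most $\Gamma(f)^{\cyc(\sigma)}$. The sum
factorizes over the cycles of $\sigma$. A cycle of length $m$ contributes
$$\int_{\TT^{2m}}\prod_{i=1}^mf(s_i,t_i)\,g(s_{i+1},t_i),\qquad s_{m+1}=s_1,$$
except that the factors $g$ belonging to elements of $T$ are omitted. If one is
omitted, bound the others by $f$ and integrate along the resulting paths. This
gives at most $1\leq\Gamma(f)$.

If none is omitted, bound all but the last $g$ by $f$, and integrate out every
variable except $s_1$ and $t_m$. This gives $\int f^*g$, where $f^*=f$ if
$m=1$, and otherwise $f^*(s,t)=\int f(s,t')\omega(t',t)\,dt'$ with $\omega$
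doubly stochastic. The function $\psi(z)=\int_0^z\min\{v,B\}\,dv$ is convex,
and $\psi'(f)=g$. Therefore
$$\int(f^*-f)g\leq\int\psi(f^*)-\int\psi(f)\leq0,$$
the last step by Jensen's inequality. So $\int f^*g\leq\Gamma(f)$, and the
claim is proved.

Suppose now that $(\xi,\eta)$ comes from a pair being counted. The first product
in $\Pi$ equals $\Pi_N:=\prod_{j,k}(N_{jk}/n)^{N_{jk}}$. By~(\ref{eq:step}), the
second consists of all but at most $2q$ of the factors of
$\prod_vg_{\xi(v)\eta(v)}=e^{nJ(f)}$, and each factor is at most $B$. So the
number of such $(\xi,\eta)$ is at most
$$B^{2q}\,\Gamma(f)^{\cyc(\sigma)}e^{-nJ(f)}/\Pi_N.$$
Given $T,\xi,\eta$, relation~(\ref{eq:step}) leaves at most
$n^{2q}\prod N_{jk}!$ choices for $M_y$. Then $M_x=M_y\sigma^{-1}$ is
determined, and each ring comes from $n$ labellings. The result follows from
the standard bound on the size of a type class~\cite[Chapter~11]{ct}, which
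reads $\prod N_{jk}!\leq(n+1)^{q^2}n!\,\Pi_N$.
\end{pf}

To apply this we need to know that $\sigma$ usually has few cycles. Regard a
permutation $M$ as the set of arcs $(v,Mv)$. Let $\rho$ be the law of the
digraph on $[n]$ in which each of the $n^2$ arcs, loops included, is present
independently with probability $r$. Let $Z(F)$ be the number of permutations
contained in a digraph $F$. Adding a uniformly random permutation to a sample
from $\rho$ gives the law
$$\mu(F)=\frac{\rho(F)Z(F)}{n!\,r^n}.$$
Draw $F$ from $\mu$, and then draw $M,M'$ independently and uniformly from the
permutations contained in $F$. Let $\nu$ be the law of $M^{-1}M'$. Since $\mu$
is invariant when a fixed permutation is applied to the heads of all arcs,
\begin{equation}
\Pr(M=m,M'=m')=\frac{\nu(m^{-1}m')}{n!}.
\label{eq:nu}
\end{equation}

\begin{lemma}
\label{lem:cycles}
For an integer $B\geq2$ and $1\leq\Gamma\leq B$,
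$$\sum_\sigma\nu(\sigma)\Gamma^{\cyc(\sigma)}
\leq(n+1)^{B^2}\exp\Big\{\frac{B^2\log\Gamma}{2r\log B}\Big\}.$$
\end{lemma}

\begin{pf}
For an integer $z\geq1$, the sum of $z^{\cyc(\sigma)}$ over the permutations
of $m$ points is $z(z+1)\cdots(z+m-1)\leq m!(m+1)^z$. Choosing the fixed points
first, we obtain
\begin{equation}
\frac1{n!}\sum_\sigma r^{-\fix(\sigma)}z^{\cyc(\sigma)}
\leq(n+1)^z\sum_{j\geq0}\frac{(z/r)^j}{j!}=(n+1)^ze^{z/r}.
\label{eq:gf}
\end{equation}
Let $Y=\sum_{m\subset F}B^{2\cyc(M^{-1}m)}$. Given $M$, the other arcs of $F$
are independent with probability $r$, so
$E(Y)=\sum_\sigma r^{n-\fix(\sigma)}B^{2\cyc(\sigma)}$. Also
$E(1/Z)\leq1/(n!\,r^n)$ by the formula for $\mu$. Two applications of
Cauchy-Schwarz, followed by~(\ref{eq:gf}), give
$$E\big[B^{\cyc(M^{-1}M')}\big]\leq E\sqrt{Y/Z}\leq\sqrt{E(Y)E(1/Z)}
\leq(n+1)^{B^2}e^{B^2/(2r)}.$$
Now apply Jensen's inequality with the exponent $\log\Gamma/\log B\leq1$.
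\end{pf}

\section{Entropy of small-world structures}
\label{s:entropy}

\subsection{Structural entropy}

\begin{theorem}[SW geometric saving]
\label{thm:main}
For every $\eps\in(0,1)$ there are constants $b_0$ and $c>0$, depending only on
$\eps$, such that the following hold under~{\rm(\ref{eq:A})}.

\smallskip\noindent
{\rm (i)} If $b\leq1/4$, then $\Delta_n\geq\kappa bn-o(n)$.

\smallskip\noindent
{\rm (ii)} If $b\geq b_0$ and $2b\lambda^2\leq1-\eps$, then $D_n=O(bn^{9/10})$
and
$$H(S_n)=H(S_n^0)+O\big(bn^{19/20}\log n\big).$$
{\rm (iii)} If $b\geq b_0$ and $2b\lambda^2\geq1+\eps$, then $\Delta_n$ and
$D_n$ are both at least $cb\lambda^2n$ for large $n$.
\end{theorem}

Part~(ii) comes from the following explicit criterion.

\begin{proposition}[Lower bound on the structural entropy]
\label{prop:lower}
Fix $\theta\in(0,1/2]$ and an integer $B\geq8$. If $a\leq1/4$ and
\begin{equation}
\frac{2b\lambda^2}{1-\theta}\Big(1+\frac{\zeta(2-2a)}{\log B-1}\Big)
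+\frac{B^3}{\theta b\log B}\leq1,
\label{eq:C}
\end{equation}
then $D_n=O(bn^{9/10})$ and $|\Delta_n|=O(bn^{19/20}\log n)$.
\end{proposition}

\noindent
{\bf Remark. }
Take $\theta=1/2$ and $B=8$, and use $\lambda\leq a$ and $\zeta(3/2)<2.62$.
The criterion then holds whenever $1000\leq b\leq1/(30a^2)$. For example, the
structural entropies of $\SW(1/200,1000)$ and $\SW(0,1000)$ differ by $o(n)$,
while their graph entropies differ by a multiple of $n$. We have not optimized
these constants.

\medskip

For the proof we need one more lemma. It is established in the Appendix using
Marton's coupling~\cite{marton}.

\begin{lemma}
\label{lem:marton}
Let $K$ be a random graph on $[n]$, jointly distributed with a variable $F$,
and let $K^0$ be an ER graph independent of $F$. Suppose that both have $O(bn)$
edges on average, and put ${\cal D}=D((F,K)\|(F,K^0))$. Add to $K$ and to $K^0$
the same set of edges, determined by $F$, and let $S,S^0$ be the resulting
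structures. Then
$$D(S\|S^0)\leq{\cal D},\qquad
|H(S)-H(S^0)|=O\big((1+\sqrt{bn{\cal D}})\log n\big).$$
\end{lemma}

\begin{pf}[Proof of Proposition~\ref{prop:lower}]
We build $\tG_n$ in two layers. Let $r=\theta b/n$ and
$\bar r=2r-r^2\leq\theta p$, and draw a uniform labelling $x$. The first layer
$F$ is the union of $M_x$ and an independent sample from $\rho$. The second
layer $K$ is a graph which, given $(x,F)$, contains each pair $e$ independently
with probability
$$\frac{p(1+w_e^x)-\bar r}{1-\bar r}.$$
This is positive because $W\geq3/4>\theta$. Forgetting directions and loops in
$F$, and taking the union with $K$, produces $\tG_n$. If $K$ is replaced by an
independent ER graph $K^0$ with edge probability $(p-\bar r)/(1-\bar r)$, the
same operation produces $\tG_n^0$. By Lemma~\ref{lem:marton}, it suffices to
show that ${\cal D}=O(bn^{9/10})$.

Let $R'$ be the law of $K^0$, and let $L_x$ be the likelihood ratio, with respect
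to $R'$, of the law of $K$ given $x$. The likelihood ratio of $(F,K)$ with
respect to $\mu\otimes R'$ is
$$\Lambda=\frac1{Z(F)}\sum_x\IND\{M_x\subset F\}L_x(K).$$
By the chain rule and Jensen's inequality,
${\cal D}\leq D((F,K)\|\mu\otimes R')\leq\log E_{\mu\otimes R'}(\Lambda^2)$.
By~(\ref{eq:nu}),
\begin{equation}
E_{\mu\otimes R'}(\Lambda^2)
=\frac1{n!}\sum_{x,y}\nu(M_x^{-1}M_y)\,E_{R'}(L_xL_y).
\label{eq:second}
\end{equation}
If $x,y$ have overlap $N$, then
\begin{align}
E_{R'}(L_xL_y)
&=\prod_e\Big(1+\frac{p^2w_e^xw_e^y}{(p-\bar r)(1-p)}\Big)\nonumber\\
&\leq\exp\Big\{\frac{bn}{1-\theta}\Phi(f_N)+O(bnq^{\alpha-1/2})\Big\},
\label{eq:LL}
\end{align}
with $\alpha=1/4$. Here we used $1+z\leq e^z$, Lemma~\ref{lem:disc}, the bound
$0\leq\Phi=O(1)$, and the fact that the coefficient of $w_e^xw_e^y$ is at most
$p/(1-\theta)+O(p^2)$. The error term is $O(bn^{9/10})$, which also absorbs
$q^2\log n$.

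Group the terms of~(\ref{eq:second}) by $N$ and $\sigma=M_x^{-1}M_y$.
Proposition~\ref{prop:count} gives
$$E_{\mu\otimes R'}(\Lambda^2)\leq e^{O(bn^{9/10})}\sum_N
\exp\Big\{\frac{bn}{1-\theta}\Phi(f_N)-nJ(f_N)\Big\}
\sum_\sigma\nu(\sigma)\Gamma(f_N)^{\cyc(\sigma)}.$$
We have $1\leq\Gamma\leq B$ and $\log\Gamma\leq2BJ$. So, by
Lemma~\ref{lem:cycles}, the inner sum is at most
$$(n+1)^{B^2}\exp\Big\{\frac{B^3}{\theta b\log B}\,nJ(f_N)\Big\}.$$
Bound $\Phi$ by Proposition~\ref{prop:cap}. The total coefficient of $nJ(f_N)$
is then the left side of~(\ref{eq:C}) minus one, so it is not positive. As
$J\geq0$ and there are at most $(n+1)^{q^2}$ overlaps, we conclude that
${\cal D}=O(bn^{9/10})$.
\end{pf}

The converse is proved in the Appendix. It also covers the {\em ring-free}
model, in which there is no ring and every pair $\{i,j\}$ is present
independently with probability $pW((i-j)/n)$.

\begin{proposition}[Above the threshold]
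\label{prop:upper}
For every $\eps\in(0,1)$ there are $b_1$ and $c_1>0$, depending only on $\eps$,
such that, if $2b\lambda^2\geq1+\eps$ and $b\geq b_1$, then
$D(\tG_n\|R)\geq c_1b\lambda^2n$ for large $n$. In the ring-free model the
condition $b\geq b_1$ is not needed.
\end{proposition}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
For~(i), Lemma~\ref{lem:basic}(iii) gives $H(S_n^0)=H(G_n^0)-O(\log n)$.
Combine this with $H(S_n)\leq H(G_n)$ and~(\ref{eq:HG}).

For~(ii), take $b_0$ with $2b_0\lambda(1/4)^2\geq1$, which forces $a\leq1/4$.
Let $\theta=\eps/4$, and choose $B$ with $\zeta(3/2)/(\log B-1)\leq\eps/4$. The
first term in~(\ref{eq:C}) is then at most
$(1-\eps)(1+\eps/4)/(1-\eps/4)\leq1-\eps/2$. The second is at most $\eps/2$ once
$b_0$ is large enough, and Proposition~\ref{prop:lower} applies.

For~(iii), we have $b\lambda^2\geq1/2$, while $e(b)\to0$ as $b\to\infty$. So the
bound on $\Delta_n$ follows from~(\ref{eq:DeltaR}) and
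Proposition~\ref{prop:upper}. By the variational bound,
$$D(\tG_n\|R)=D_n+E\log\frac{P^0(\tG_n)}{R(\tG_n)}\leq2D_n+\chi_n,$$
and the bound on $D_n$ follows from Lemma~\ref{lem:basic}(i).
\end{pf}

\subsection{Conditional entropy and growing degrees}

By~(\ref{eq:HG}) and the chain rule,
\begin{equation}
H(G_n|S_n)=H(G_n^0|S_n^0)-\kappa bn+\Delta_n+o(n).
\label{eq:cond}
\end{equation}
Together with~(\ref{eq:flat}), this gives:

\begin{corollary}[SW conditional entropy]
\label{cor:cond}
Under the assumptions of Theorem~{\rm\ref{thm:main}(ii)},
$$H(G_n|S_n)=n\Big[\log\frac{2b}{e}-\kappa b
+O\Big(\frac{\log b}{b}\Big)+o(1)\Big].$$
\end{corollary}

In this range the whole geometric saving belongs to the labels. Also
$\kappa b=O(1)$ there. So the bound $n\log b+O(n)$
of~\cite[Theorem~4.4]{klps}, which Lemma~\ref{lem:basic}(iii) extends to these
parameters, is attained up to $O(n)$.

The next corollary, proved in the Appendix, shows how far the relation
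$\Delta_n\sim\kappa bn$ extends when the degree grows.

\begin{corollary}[Fraction of the saving retained]
\label{cor:range}
Assume~{\rm(\ref{eq:A})}, and suppose that $b\to\infty$ and
$a^2b\to\beta\in(0,\infty]$. Put
$$\varrho_n=\frac{H(S_n^0)-H(S_n)}{H(G_n^0)-H(G_n)},\qquad
\beta_*=\frac{\pi^2}{2\,{\rm Si}(\pi)^2}\approx1.439.$$
If $\beta\leq\beta_*$, then $\varrho_n\to0$. If $\beta=\infty$, then
$\varrho_n\to1$. Otherwise,
$$0<\liminf\varrho_n\leq\limsup\varrho_n\leq1-\beta_*/\beta.$$
\end{corollary}

\subsection{The model without its ring}

The degree had to be large only because of the ring. Without it, the threshold
is exact at bounded degree. The flat ring-free model is the ER graph with law
$R$.

\begin{theorem}[Ring-free threshold]
\label{thm:noring}
Fix $a\in(0,1/2)$ and $b>0$, and define $D_n$ and $\Delta_n$ for the ring-free
model. If $2b\lambda^2\leq1$, then
$$D_n=O\big(n^{(4+2a)/5}\big),\qquad
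|\Delta_n|=O\big(n^{(9+2a)/10}\log n\big).$$
If $2b\lambda^2>1$, then $\liminf D_n/n>0$.
\end{theorem}

\begin{pf}
Here $D_n=D(\tG_n\|R)$, so the last claim is Proposition~\ref{prop:upper}.

For the first, we use only the second layer, with $\theta=0$, and we take
$B=\infty$. Then $e^{D_n}$ is at most the average of $E_R(L_xL_y)$ over
independent uniform labellings $x,y$. Their overlap is distributed as the type
of $n$ independent samples from $(\pi_j\pi_k)$, conditioned on both marginal
types being $(\pi_j)$. By the method of types~\cite[Chapter~11]{ct}, it equals
$N$ with probability at most $(n+1)^{2q}e^{-nJ(f_N)}$.

Proposition~\ref{prop:cap} gives $b\Phi\leq2b\lambda^2J\leq J$. Hence
(\ref{eq:LL}), with $\alpha=a$, yields $D_n=O(nq^{a-1/2}+q^2\log n)$, as
claimed. The bound on $\Delta_n$ follows from Lemma~\ref{lem:marton} with $F$
constant.
\end{pf}

\section{Conclusions}

The agreement between graph entropy and structural entropy found
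in~\cite{klps} includes the term that depends on the decay exponent. We have
shown that this term is absent from the structural entropy throughout a window
of parameters, and that at large degree the window ends asymptotically at
$2b\lambda(a)^2=1$. Inside the window, the Shannon code of the flat model is
optimal up to $o(n)$.

Several questions remain open. For the model with its ring and a fixed small
$a$, we have not located the lower end of the window, and our upper end is
sharp only as $a\to0$. For the ring-free model our lower bound needs $a<1/2$,
since otherwise $W$ is not square integrable. Finally, sublinear relative
entropy does not imply contiguity, and we do not know whether the two laws on
structures are contiguous inside the window.

\appendix
\section*{Appendix: Proofs}

\begin{pf}[Proof of Lemma~\ref{lem:basic}]
(i) The first inequality is Jensen's. Choose $r\in(0,1)$ with $2r-r^2=p$, so
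that $r\geq b/n$. Forgetting directions and loops maps $\rho$ to $R$. It maps
the union of a sample from $\rho$ and a uniform cyclic permutation to
$\tG_n^0$. The law of this union is at most $n\mu$, since a uniform permutation
is cyclic with probability $1/n$. By data processing and~(\ref{eq:gf}),
$$e^{\chi_n}\leq n^2\sum_F\frac{\mu(F)^2}{\rho(F)}
=\frac{n^2}{n!}\sum_\sigma r^{-\fix(\sigma)}\leq n^2(n+1)e^{n/b}.$$

(ii) Let $o_i$ be the size of the orbit of $i$ under the automorphisms that fix
$0,\ldots,i-1$. Then $|\Aut(G_n)|=\prod_io_i$, and $o_i\leq\deg(i-1)$ for
$i\geq1$. Let $2\leq i\leq n-2$. If $i$ has a chord to some
$j\in\{0,\ldots,i-2\}$ and lies on no 4-cycle, then it is the only common
neighbour of $j$ and $i-1$, so $o_i=1$.

Every 4-cycle contains a chord, so the mean number of 4-cycles is at most
$n(2b+3)^3\cdot O(bn^{a-1})$. Their vertices therefore contribute $o(n)$ to
$E\sum_i\log o_i$, as do $i=0,1,n-1$. Since $\int_0^sW\geq s/2$ for
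$s\in[0,1]$, the probability that $i$ has no chord as above is at most
$e^{-bi/n+o(1)}$. This event is independent of $\deg(i-1)$, and
$E\log\deg(i-1)\leq\log(2b+3)$. Summing over $i$ proves the claim.

(iii) As in~\cite{klps}, every graph that is isomorphic to $G_n$ and contains
the ring arises from a directed Hamiltonian cycle of $G_n$ and a starting
vertex. If $C$ is the number of directed Hamiltonian cycles, then
$H(G_n|S_n)\leq E\log(nC)$. The first bound follows from
$C\leq\prod_v\deg(v)$ and Jensen's inequality.

A directed Hamiltonian cycle that omits exactly $k\geq1$ ring edges joins the
remaining $k$ paths by $k$ chords. In the flat model, the mean number of these
cycles is at most $\binom nk(k-1)!\,2^kp^k\leq(4b)^k$. So $E(C)\leq n+2$ when
$b\leq1/4$, and Jensen's inequality gives the second bound.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:disc}]
Choose $u,v\in[n]$ independently and uniformly, and let $X=(x(u)-x(v))/n$ and
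$Y=(y(u)-y(v))/n$. Define $X',Y'$ by replacing each of the four positions with
an independent uniform point of the interval $I_j$ containing it. Then
$$\sum_ew_e^xw_e^y=\frac{n^2}2E[w(X)w(Y)],\qquad\Phi(f_N)=E[w(X')w(Y')].$$
Here $X$ is uniform on the grid, $X'$ is uniform on $\TT$, and
$\|X-X'\|\leq4/q$. Both $w(X)$ and $w(X')$ are bounded in $L^2$, and the event
$\|X\|\leq8/q$ contributes $O(q^{2\alpha-1})$ to each second moment. Off this
event, $|w(X)-w(X')|=O(q^{-1}\|X\|^{-1-\alpha})$. Hence
$E[(w(X)-w(X'))^2]=O(q^{2\alpha-1})$. The same holds for $Y$, and the result
follows by Cauchy-Schwarz.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:marton}]
The first claim is data processing. For the second, let $z$ be the edge
probability of $K^0$. Reveal $F$, and then the pairs in a fixed order. Let $z_e$
be the conditional probability that $e\in K$, given $F$ and the earlier pairs of
$K$. Decide whether $e$ belongs to $K$ and to $K^0$ using the same fresh uniform
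variable.

The relative entropy between Bernoulli laws with means $z_e$ and $z$ is at least
$(z_e-z)^2/(2(z_e+z))$, by Taylor's formula. So the chain rule and
Cauchy-Schwarz give
$$E|K\triangle K^0|=\sum_eE|z_e-z|
\leq\Big(2{\cal D}\sum_eE(z_e+z)\Big)^{1/2}=O\big(\sqrt{bn{\cal D}}\big).$$
The variable $j=|K\triangle K^0|$ takes at most $n^2$ values. Given $j$ and one
of the two structures, there are at most $n^{2j}$ possibilities for the other.
Thus $H(S|S^0)$ and $H(S^0|S)$ are both at most $2(1+E(j))\log n$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:upper}]
Let $\iota=2$ if the ring is present, and $\iota=0$ otherwise. Put
$$\tau=\eps/8,\qquad m=\eps/64,\qquad\delta=(\tau m^4/8)^{1/2},\qquad
t=\lambda m^2/2,$$
and fix an integer $\ell$ with $(1+\eps/2)^\ell\geq\delta^{-2}$. The plan is to
add faint hints about the positions, amplify them along the graph, and use the
result to predict some held-out edges.

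\smallskip\noindent
{\em Step 1: A variational bound.}
Give each $v\in\ZZ_n$ an independent sign in $\{\pm1\}$ with mean
$\delta\cos(2\pi v/n)$, and relabel the signs together with the graph. As a
reference law, take $R$ with independent uniform signs. Each sign has relative
entropy at most $\delta^2$ from a uniform one. So, by the chain rule and
convexity, the relative entropy of the relabelled signed graph from the
reference is at most $D(\tG_n\|R)+\delta^2n$.

Hold out each edge independently with probability $\tau$. Let $G''$ be the graph
of held-out edges and $G'$ the rest. Let $h_v\in[-1,1]$ be computed from $G'$
and the signs, by a rule that commutes with relabelling. Under the reference
law, given $G'$ and the signs, each non-edge of $G'$ belongs to $G''$
independently with probability $p''=\tau p/(1-p+\tau p)$. Therefore
$$\Theta=\sum_{\{u,v\}\in G''}\log(1+th_uh_v)
-tp''\sum_{\{u,v\}\notin G'}h_uh_v$$
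satisfies $E(e^\Theta)\leq1$ under that law. Hence
$D(\tG_n\|R)+\delta^2n\geq E(\Theta)$, where the expectation may be computed
for $G_n$ with its original labels.

We use $\log(1+z)\geq z-z^2$ for $|z|\leq1/2$, and $h_uh_v\geq-1$ on ring edges.
A chord $\{u,v\}$ of probability $p_{uv}$ satisfies
$$E\big[\IND\{\{u,v\}\in G''\}h_uh_v\big]
=\tau p_{uv}E\big[h_uh_v\,\big|\,\{u,v\}\notin G'\big]
=\tau p_{uv}\big(E[h_uh_v]+O(p_{uv})\big).$$
Since $E|G''|=\tau(b+\iota/2)n+o(n)$, we obtain
\begin{equation}
E(\Theta)\geq\tau tp\sum_{\{u,v\}}w\Big(\frac{u-v}n\Big)E[h_uh_v]
-\tau n\Big[\frac{\iota t}2+t^2\Big(b+\frac\iota2\Big)\Big]-o(n).
\label{eq:Theta}
\end{equation}

\smallskip\noindent
{\em Step 2: Neighbourhoods are trees.}
We will take $h_v$ to be a function of $Y_v$, the sum of the signs at distance
exactly $\ell$ from $v$ in $G'$. Consider the following random tree. A vertex at
position $i$ has, independently for each possible chord $\{i,j\}$, a chord child
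at $j$ with probability $(1-\tau)p_{ij}$. If the ring is present, it also has a
ring child at each of $i\pm1$ with probability $1-\tau$, except that a ring step
is never immediately reversed. Signs are drawn independently, according to
position.

Let $u,v$ be more than $2\ell$ apart on the circle. Breadth-first exploration of
$G'$ from $u$ and $v$ to depth $\ell$ can be coupled with two independent trees,
so that they agree unless two tree vertices share a position. Such a coincidence
requires a chord step with a prescribed displacement. The expected number of
coincidences is therefore $O((2b+3)^{2\ell}bn^{a-1})$.

When drawing the signs in the trees, we now count ring steps as having
displacement zero. This changes each mean by $O(1/n)$. So the coupling,
including signs, fails with probability at most $n^{\bar a-1+o(1)}$.

Let $\bar h(u)$ be the mean of $h_u$ in the tree rooted at $u$, viewed also as a
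step function on $\TT$. Pairs within distance $2\ell$ contribute $O(bn^a)$ to
the left side below. Thus, as all $\lambda_k\geq0$,
\begin{align}
p\sum_{\{u,v\}}w\Big(\frac{u-v}n\Big)E[h_uh_v]
&=bn\sum_{k\neq0}\lambda_k\big|\hat{\bar h}(k)\big|^2+o(n)\nonumber\\
&\geq2b\lambda n\Big(\frac1n\sum_u\bar h(u)\cos\frac{2\pi u}n\Big)^2-o(n).
\label{eq:corr}
\end{align}

\smallskip\noindent
{\em Step 3: Amplifying the signs.}
Let
$$d=(1-\tau)\Big(\iota+\sum_jp_{0j}\Big),\qquad
d_1=(1-\tau)\sum_jp_{0j}\cos\frac{2\pi j}n,$$
where the sums are over possible chords. Since
$\lambda\geq(2b)^{-1/2}=n^{-o(1)}$, discretization errors are negligible, and
$$\gamma:=\frac{d_1^2}d=(1-\tau+o(1))\,2b\lambda^2\,\frac{2b}{2b+\iota}
\geq1+\frac\eps2$$
for large $n$, provided that $\iota=0$ or $b_1$ is large enough.

By symmetry, the signs $j$ generations below a tree vertex at position $u$ have
expected sum $\delta A_j\cos(2\pi u/n)$ if the vertex is the root or a chord
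child, and $\delta A_j'\cos(2\pi u/n)$ if it is a ring child. Here
$A_0=A_0'=1$ and
$$A_j=d_1A_{j-1}+\iota(1-\tau)A_{j-1}',\qquad
A_j'=d_1A_{j-1}+\tfrac\iota2(1-\tau)A_{j-1}'.$$
In particular, $0\leq A_j'\leq A_j$ and $A_\ell\geq d_1^{\,j}A_{\ell-j}$.

Expand $Y_u^2$ according to the last common ancestor of two vertices at depth
$\ell$. Generation $j$ has mean size at most $d^j$. The contributions of the
potential children of a vertex are independent, so their cross terms have total
mean at most the square of the mean of their sum. Hence
$$E(Y_u^2)\leq d^\ell+\delta^2\sum_{j<\ell}d^jA_{\ell-j}^2.$$
So, in the tree, $X_u=Y_u/(\delta A_\ell)$ has mean $\cos(2\pi u/n)$, and
$$E(X_u^2)\leq\delta^{-2}\gamma^{-\ell}+\sum_{j\geq0}\gamma^{-j}\leq4/\eps.$$
Define $h_u$ by clipping $\eps X_u/16$ to $[-1,1]$. Clipping a number $z$ changes
it by at most $z^2$, so
$$\frac1n\sum_u\bar h(u)\cos\frac{2\pi u}n
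\geq\frac\eps{32}-\frac{\eps^2}{256}\cdot\frac4\eps=m.$$

Substituting into~(\ref{eq:corr}) and~(\ref{eq:Theta}) gives
$$E(\Theta)\geq\tau m^4b\lambda^2n
\Big[\frac34-\frac\iota{4b\lambda m^2}-\frac\iota{8b}\Big]-o(n).$$
As $b\lambda\geq\sqrt{b/2}$, the bracket is at least $1/2$ when $\iota=0$ or
$b_1$ is large enough. Finally, $\delta^2\leq\tau m^4b\lambda^2/4$, so the
proposition holds with $c_1=\tau m^4/5$.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:range}]
Since $b\to\infty$, relation~(\ref{eq:DeltaR}) gives
$\Delta_n=D(\tG_n\|R)+o(n)$. Since $\kappa b$ is bounded away from zero, the
denominator of $\varrho_n$ is $(1+o(1))\kappa bn$. In particular,
$\liminf\varrho_n\geq0$.

Suppose that $\beta<\infty$. Then $a\to0$ and $2b\lambda^2\to\beta/\beta_*$. If
$\beta>\beta_*$, Theorem~\ref{thm:main}(iii) gives $\liminf\varrho_n>0$. For the
upper bound, fix a small $\eps>0$, and let
$b'=(1-2\eps)\min\{1,\beta_*/\beta\}\,b$ and $p'=2b'/n$. Write $G_n$ as the
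union of a graph from $\SW(a,b')$ and an independent graph with edge
probabilities $(p-p')W/(1-p'W)$. Likewise, write the ER graph as a union of two
ER graphs with edge probabilities $p'$ and $(p-p')/(1-p')$.

After relabelling, the first layers have relative entropy $o(n)$, by
Theorem~\ref{thm:main}(ii) and~(\ref{eq:DeltaR}). By convexity, the conditional
relative entropy of the second layers is at most its value with the labels
known. Summing over pairs, this is $(b-b')n\int\phi(W)+o(n)$. The chain rule
and data processing now give $D(\tG_n\|R)\leq\kappa(b-b')n+o(n)$. Letting
$\eps\to0$ proves the claims for finite $\beta$.

Suppose that $\beta=\infty$, so $\kappa b\to\infty$. By~(\ref{eq:cond}),
(\ref{eq:flat}) and Lemma~\ref{lem:basic}(iii),
$\Delta_n\leq\kappa bn+O(n)$. For the reverse bound, fix an integer $Q$ and
divide $\TT$ into $Q$ equal intervals. Regard $W(s-t)$ as a function on $\TT^2$,
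and let a subscript $Q$ denote averaging over the resulting squares. Let $\xi$
record the interval of every vertex of $\tG_n$, so that $H(\xi)\leq n\log Q$.

Given $\xi$, a pair is an edge with probability $p(W_Q+O(n^{a-1}))$, plus a
nonnegative contribution from the ring on the diagonal squares. On those squares
$W_Q\geq1$, because all $\lambda_k\geq0$, and $\phi$ is increasing on
$[1,\infty)$. The relative entropy between Bernoulli laws with means $z$ and $p$
is at least $p\phi(z/p)$. As $R$ is a product law, it follows that
$$D(\tG_n\|R)+n\log Q\geq E\big[D\big({\rm Law}(\tG_n|\xi)\,\|\,R\big)\big]
\geq bn\int W_Q\log W_Q-o(n).$$

It remains to compare the last integral with $\kappa$. Write
$W=(1-a)e^{aU}$, where $U=-\log(2\|s-t\|)\geq0$. Then
$$\kappa-\int W_Q\log W_Q=\int W\log\frac W{W_Q}
\leq\int(W-W_Q)\log\frac W{W_Q}=a\int(W-1)(U-U_Q).$$
We have $|W-1|\leq a(1+U)e^{\bar aU}$, and $(1+U)e^{\bar aU}$ lies in $L^z$ for
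some $z>1$. Also $U_Q\to U$ in every $L^{z'}$ with $z'<\infty$. By H\"older's
inequality, the right side is at most $a^2\eps_Q\leq2\kappa\eps_Q$, where
$\eps_Q\to0$ as $Q\to\infty$, uniformly in $a\leq\bar a$. Thus
$\liminf\varrho_n\geq1-2\eps_Q$ for every $Q$, and $\varrho_n\to1$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{bc}
M.-A. Badiu and J.P. Coon.
Structural complexity of one-dimensional random geometric graphs.
arXiv:2107.13495, 2021.

\bibitem{bmnn}
J. Banks, C. Moore, J. Neeman, and P. Netrapalli.
Information-theoretic thresholds for community detection in sparse networks.
In {\em Conference on Learning Theory}, 2016.

\bibitem{clr}
T.T. Cai, T. Liang, and A. Rakhlin.
On detection and structural reconstruction of small-world random networks.
arXiv:1604.06474, 2016.

\bibitem{cs}
Y. Choi and W. Szpankowski.
Compression of graphical structures: Fundamental limits, algorithms, and
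experiments. {\em IEEE Trans. Inform. Theory}, 58(2):620--638, 2012.

\bibitem{ct}
T.M. Cover and J.A. Thomas.
{\em Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{duren}
P.L. Duren. {\em Univalent Functions}. Springer, 1983.

\bibitem{emp}
R. Eldan, D. Mikulincer, and H. Pieters.
Community detection and percolation of information in a geometric setting.
{\em Combin. Probab. Comput.}, 31, 2022.

\bibitem{gsxy}
J. Gaudio, C. Sandon, J. Xu, and D. Yang.
Phase transitions in planted $k$-factor recovery. arXiv:2503.08984, 2025.

\bibitem{han}
J. Han, T. Guo, Q. Zhou, W. Han, B. Bai, and G. Zhang.
Structural entropy of the stochastic block models. arXiv:2111.12871, 2021.

\bibitem{hs}
S.B. Hopkins and D. Steurer.
Efficient Bayesian estimation from few samples: Community detection and related
problems. In {\em IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{jm}
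S. Janson and E. Mossel.
Robust reconstruction on trees is determined by the second eigenvalue.
{\em Ann. Probab.}, 32, 2004.

\bibitem{ks}
H. Kesten and B.P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton-Watson
processes. {\em Ann. Math. Statist.}, 37, 1966.

\bibitem{klps}
I. Kontoyiannis, Y.H. Lim, K. Papakonstantinopoulou, and W. Szpankowski.
Compression and symmetry of small-world graphs and structures.
arXiv:2007.15981, 2020.

\bibitem{mwz}
C. Mao, A.S. Wein, and S. Zhang.
Information-theoretic thresholds for planted dense cycles.
arXiv:2402.00305, 2024.

\bibitem{mwx}
C. Mao, Y. Wu, and J. Xu.
Random geometric graphs with smooth kernels: Sharp detection threshold and a
spectral conjecture. arXiv:2602.14998, 2026.

\bibitem{marton}
K. Marton. A simple proof of the blowing-up lemma.
{\em IEEE Trans. Inform. Theory}, 32(3):445--446, 1986.

\bibitem{mns}
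E. Mossel, J. Neeman, and A. Sly.
Reconstruction and estimation in the planted partition model.
{\em Probab. Theory Related Fields}, 162:431--461, 2015.

\bibitem{mr}
K. Mun and M. Rosenzweig.
Phase transitions in Doi-Onsager, noisy transformer, and other multimodal
models. Preprint, 2026.

\bibitem{pr}
M. Papamichalis and R. Ruane.
Latent ring inference across small-world network models.
arXiv:2612.22517, 2026.

\bibitem{paton}
J. Paton, H. Hartle, H. Stepanyants, P. van der Hoorn, and D. Krioukov.
Entropy of labeled versus unlabeled networks. arXiv:2204.08508, 2022.

\end{thebibliography}

\end{document}
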